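\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\mt}{m_{\mathrm{try}}}
\newcommand{\Mt}{M_{\mathrm{try}}}
\DeclareMathOperator{\TP}{TP}

\title{\textbf{Provable Recovery of Signed Interactions beyond the LSS Model from the Split Points of a Random Forest}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Forests (RFs) are widely used to find groups of features that jointly switch an outcome on or off. Existing recovery guarantees assume the Locally Spiky Sparse (LSS) model with independent features, in which the regression function consists of a few Boolean rules and nothing else. We prove that an RF also recovers such rules when they are only a small part of the signal. The regression function may depend on all features through an unknown Lipschitz background, the features may be strongly dependent, the rules may overlap, and the dimension may be so large that consistent prediction is impossible. The information lies in the positions of the split points. We show that the sequences of splits that recur at nearly the same positions across subsampled trees are exactly the decision paths of the Boolean part of the model. They determine the signed interactions, globally and for individual test points. For ordinary CART trees, spurious sequences are excluded for every background, and all true sequences are found for generic backgrounds. An arbitrarily small randomization of the split criterion removes the genericity requirement.
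\end{abstract}

\section{Introduction}

A Boolean interaction is a group of features that changes an outcome only when each of them lies on a particular side of a threshold. In genomics and medicine, one wants to know which such rules exist and which of them apply to a given individual. Random Forests (RFs) \cite{breiman} are a common tool for this search \cite{basu,kumbier}. Behr, Wang, Li and Yu \cite{behr} proved that the frequencies of signed features on decision paths identify the rules. Vuk, Ihlo and Behr \cite{vuk} extended this guarantee to individual test points.

Both results assume the Locally Spiky Sparse (LSS) model with independent features, and this assumption carries the argument. A split counts as evidence for a rule when its impurity decrease is large, which is justified because nothing else in the model can decrease impurity. In applications, smooth effects and correlated proxies do so too. Vuk et al.\ name the LSS model and independence as the limitations of their theory. They also point to an obstacle to removing the model: in general, whether a function contains an interaction depends on the scale of the response.

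In this paper, we ask whether an RF can separate Boolean rules from a remaining signal about which only smoothness is known. A typical instance of our model is
\begin{equation}\label{eq:logit}
\operatorname{logit}\P(Y=1\mid X=x)=g(x)+\sum_{j=1}^J\beta_j(x)\prod_{k\in S_j}\1(x_k\le\gamma_k),
\end{equation}
where $g$ and the $\beta_j$ are unknown bounded functions of all $p$ features, Lipschitz in each coordinate. The rules are defined by where the regression function jumps, so they do not depend on the scale.

We show that the forest makes this separation through a quantity that path prevalences discard: the position of each cut. Two mechanisms are responsible. First, a tree uses each feature only through its ranks. We deduce that its cuts cannot recur at a precise position where the distribution is smooth, however large their impurity decrease. Second, near a jump the greedy criterion generically either cuts almost exactly at the threshold or stays away from it, and it can stay away only boundedly many times. At a fine resolution, the reproducible part of the forest is therefore the set of decision paths of the rules alone. The resulting method, StableCutFind, reads neither impurity decreases nor fitted values, and its tuning parameters do not depend on the model constants.

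\subsection{Related work}

The closest results are \cite{behr,vuk}, which require an exact LSS model, independent features, disjoint interactions and balanced splits. We need none of these. In exchange, we use subsampling and a smaller range of dimensions, up to $\log p\asymp n^{2/15}$ instead of $\log p=o(n)$. Our final decoding step adapts their observation that a true signed interaction appears on every path that does not contradict it.

High-dimensional prediction guarantees for trees and forests allow dependent features under additivity \cite{klusowski} or sufficient impurity decrease \cite{chi}. Tan, Klusowski and Balasubramanian \cite{tan} characterize, up to genericity, the sparse functions of uniform binary features that CART learns. These results concern learning the whole regression function, which is impossible in our model (Section~\ref{sec:examples}).

Selection by stability under resampling is a classical idea \cite{meinshausen}. SIRUS \cite{sirus} keeps the frequent paths of a forest. It restricts cuts to a coarse quantile grid because unrestricted cuts are unstable, whereas we use that instability as a filter. Gao and Sun \cite{gao} select interactions that replicate across independently fitted models, and report that correlated proxies remain difficult.

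For a single split, the contrast that we exploit is known. The least squares cut converges at the cube-root rate for a smooth regression function with a unique, nondegenerate optimal cut \cite{buhlmann,banerjee}, and at rate $1/n$ in a correctly specified threshold model \cite{chan}. For a step function, the population criterion is maximized at a jump \cite{venkatraman}. Here we need such statements at data-dependent nodes, in high dimension, without unique maximizers, and with trends and jumps present together. That jumps are immune to smooth confounding is the principle of regression discontinuity designs \cite{hahn}, and there are dedicated methods that search for unknown discontinuities \cite{porter,herlands}. Our contribution is to show that a forest finds the jumps and their Boolean structure by itself. We know of no earlier guarantee for signed interaction recovery from an RF with a nonparametric, non-sparse background.

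\subsection{Paper structure}

Section~2 describes the method and Section~3 the model. Section~4 states the main theorem and derives it from two propositions. Section~5 gives examples, and Section~6 discusses limitations. The appendix proves the propositions.

\section{Methodology}

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\{0,1\}$ and write $[p]=\{1,\dots,p\}$. A response $Y\in[-1,1]$ is reduced to this case by replacing it with a Bernoulli variable of mean $(2+Y)/4$. This changes the regression function only by an affine map.

\subsection{Review of RF}

The forest has $B$ trees. Each is grown on $a$ observations drawn without replacement, independently across trees given the data. At every node, a set $\Mt$ of $\mt$ features is drawn uniformly. A split $(k,\theta)$ with $k\in\Mt$ sends $x_k\le\theta$ to the left (sign $-1$) and $x_k>\theta$ to the right (sign $+1$). We store the cut $\theta$ as the largest value sent to the left. Let $\hat\pi$ be the fraction of the node's observations sent to the left, and let $\bar y_l,\bar y_r$ be the means of the children. The split maximizes
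\begin{equation}\label{eq:crit}
\hat\Gamma=\hat\pi^{1-q}(1-\hat\pi)^{q}\,|\bar y_l-\bar y_r|.
\end{equation}
Ties go to the smallest $k$, then the smallest $\theta$. A node with identical responses is a leaf.

For $q=1/2$, maximizing \eqref{eq:crit} is the same as maximizing the decrease in variance or Gini impurity. We call this \emph{ordinary CART}. We also consider \emph{tilted CART}, in which each node independently draws $q$ uniformly from $[1/2-\alpha,1/2+\alpha]$. Here $\alpha\in(0,1/4]$ is fixed and may be arbitrarily small.

\subsection{StableCutFind}

Fix a depth $D$ and a frequency $\eta$. A split is \emph{recorded} if it lies in the first $D$ levels and both children contain at least $\eta a$ observations. Cover $[0,1]$ by consecutive bins of width
\[
w=a^{-4/5}.
\]
An \emph{itinerary} is a sequence $(k_i,I_i,b_i)_{i\le\nu}$ of features, bins and signs. It \emph{occurs} in a tree if some path passes through recorded splits on $k_1,\dots,k_\nu$ in this order, with the $i$th cut in $I_i$, and leaves the $i$th split in direction $b_i$. Other splits may lie in between. The \emph{threshold prevalence} of a signed sequence $\omega=(k_i,b_i)_{i\le\nu}$ is
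\[
\TP(\omega)=\max_{I_1,\dots,I_\nu}\ \frac1B\,\#\{\text{trees in which }(k_i,I_i,b_i)_{i\le\nu}\text{ occurs}\}.
\]
We call $\omega$ \emph{stable} if $\TP(\omega)\ge\eta$. A stable sequence is \emph{maximal} if it is not a proper initial segment of another stable sequence.

Consider a nonempty set $S^\pm$ of signed features whose features are distinct and appear in stable sequences. We call $S^\pm$ \emph{forced} if every maximal stable sequence either contains all of $S^\pm$ or contains $(k,-b)$ for some $(k,b)\in S^\pm$.

\medskip
\noindent\textbf{Algorithm 1: StableCutFind.}
\begin{enumerate}
\item Grow the forest and list its stable sequences.
\item For each feature $k$ in them, let $\hat\gamma_k$ be the center of a bin attaining $\TP((k,-1))$.
\item Let $\sS_G$ be the collection of inclusion-minimal forced sets.
\item For a test point $x^*$, return
\[
\sS_L(x^*)=\{S^\pm\in\sS_G:\ b\,(x_k^*-\hat\gamma_k)>0\text{ for all }(k,b)\in S^\pm\}.
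\]
\end{enumerate}

\section{Model and assumptions}

\subsection{LSS model with smooth background and local signed interactions}

Fix constants $C_\beta>0$, $C_\gamma,C_0\in(0,1/2)$ and $\Lambda\ge0$.

\begin{definition}[LSS model with smooth background]\label{def:model}
Let $S_1,\dots,S_J\subset[p]$ be nonempty sets, labeled so that their union is $[s]$. Let $\gamma_k\in(C_\gamma,1-C_\gamma)$ for $k\in[s]$, and put $z_j(x)=\prod_{k\in S_j}\1(x_k\le\gamma_k)$. The regression function is
\[
m(x)=\E(Y\mid X=x)=F(x,z_1(x),\dots,z_J(x)),
\]
where $F:[0,1]^p\times\{0,1\}^J\to[C_0,1-C_0]$ satisfies, for some $\sigma_1,\dots,\sigma_J\in\{-1,+1\}$,
\begin{align*}
|F(x,z)-F(x',z)|&\le\Lambda\|x-x'\|_1,\\
\sigma_j\{F(x,z+e_j)-F(x,z)\}&\ge C_\beta\qquad\text{whenever }z_j=0.
\end{align*}
\end{definition}

Here $e_j$ is the $j$th unit vector. We write all inequalities as $\le$. For a feature with the opposite inequality, its two signs are interchanged throughout. The definition covers \eqref{eq:logit} when each $\beta_j$ is bounded away from zero. Every feature, including those in $[s]$, may have smooth main effects and smooth interactions of any order.

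The targets are those of \cite{behr,vuk}.

\begin{definition}[Basic signed interactions]
The basic signed interactions (BSIs) are the sets $S_j^-=S_j\times\{-1\}$, together with $S_j^+=S_j\times\{+1\}$ when $|S_j|=1$. A BSI is a BSI for $x^*$ if $x^*$ lies on the indicated side of each of its thresholds.
\end{definition}

The next definition describes the paths of a tree that evaluates the rules and never asks an unnecessary question.

\begin{definition}[Live sequence]
A signed sequence $(k_i,b_i)_{i\le\nu}$ is \emph{live} if its features are distinct and, for every $i$, some $S_j$ contains $k_i$ but contains no $k_{i'}$ with $i'<i$ and $b_{i'}=+1$.
\end{definition}

\subsection{Model assumptions}

\noindent\textbf{C1 (Smooth design).} $X$ has a positive density $\rho$ with $|\log\rho(x)-\log\rho(x')|\le\Lambda\|x-x'\|_1$.

\smallskip
\noindent\textbf{C2 (Coherent overlap).} If $S_j\cap S_{j'}\ne\emptyset$, then $\sigma_j=\sigma_{j'}$. No $S_j$ is contained in another.

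\smallskip
\noindent\textbf{C3 (Dimension).} The number $s$ of thresholded features is fixed, and $\log p\le a^{1/6}$.

\smallskip
Since $\Lambda$ is arbitrary, C1 allows strong dependence. For example, it holds for every mixture of product densities whose one-dimensional factors have $\Lambda$-Lipschitz logarithms, so all pairs of features may be correlated. C2 prevents jumps from cancelling and keeps one rule from hiding inside another. C3 does not restrict the number of features on which $m$ depends.

\subsection{Assumptions on the RF tree ensemble}

\noindent\textbf{A1 (Subsampling).} $a\to\infty$, $a\le n^{4/5}$ and $B\ge a^{1/4}$.

\smallskip
\noindent\textbf{A2 ($\mt$).} $\P(\Mt\cap[s]=\{k\})\ge C_m$ for each $k\in[s]$ and a constant $C_m>0$.

\smallskip
\noindent\textbf{A3 (Tuning).} $D\to\infty$, $\eta\to0$ and $2^D/\eta\le a^{1/50}$.

\smallskip
A2 follows from the condition on $\mt$ in \cite{behr,vuk}. It holds with $C_m=3^{-s}$ for $\mt=\lceil p/3\rceil$ and $p\ge2s$. A3 holds for $D=\lfloor(\log_2a)/100\rfloor$ and $\eta=a^{-1/100}$. We have not optimized the exponents.

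\section{Main theoretical results}

To define a generic background, we add a small Lipschitz bump at each threshold, in the spirit of prevalence \cite{hunt}. Let $\psi(t)=(1-|t|)(1-3|t|)$ on $[-1,1]$ and $\psi=0$ elsewhere. Then $\psi(0)=1$, and $\psi$ integrates to zero on each half-line. For a width $h>0$ and $\zeta\in[-1,1]^s$, put
\begin{equation}\label{eq:bump}
m_\zeta(x)=m(x)+\sum_{k=1}^s\zeta_k\,\frac{h\,\psi((x_k-\gamma_k)/h)}{\rho(x_k\mid x_{-k})}.
\end{equation}
The function $m_\zeta$ has the same rules, thresholds and jump sizes as $m$, and $\|m_\zeta-m\|_\infty\le se^\Lambda h$. We write $\P_\zeta$ for probabilities under $m_\zeta$.

\begin{theorem}[Consistency of signed interaction recovery]\label{thm:main}
Suppose the data follow Definition~\ref{def:model} and that C1--C3 and A1--A3 hold. Let $\cA$ be the event that
\begin{itemize}
\item the stable sequences are exactly the live sequences;
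\item $\sS_G$ is the collection of all BSIs, and $|\hat\gamma_k-\gamma_k|\le a^{-1/3}$ for all $k\in[s]$;
\item $\sS_L(x^*)$ is the collection of BSIs for $x^*$, simultaneously for all $x^*$ with $\min_{k\in[s]}|x_k^*-\gamma_k|>a^{-1/3}$.
\end{itemize}
Then the following hold as $n\to\infty$, uniformly over all models with the given constants.
\begin{enumerate}
\item[(i)] \emph{Ordinary CART, generic background.} There is $h_0>0$, depending only on the constants, such that for each fixed $h\in(0,h_0]$,
\[
2^{-s}\int_{[-1,1]^s}\P_\zeta(\cA)\,d\zeta\to1.
\]
\item[(ii)] \emph{Ordinary CART, small $\Lambda$.} There is $\Lambda_0(s,C_\beta,C_\gamma)>0$ such that $\P(\cA)\to1$ whenever $\Lambda\le\Lambda_0$.
\item[(iii)] \emph{Tilted CART, every background.} $\P(\cA)\to1$ for every $\Lambda$ and every fixed $\alpha\in(0,1/4]$.
\end{enumerate}
\end{theorem}

By (i), ordinary CART succeeds outside a set of amplitudes $\zeta$ whose Lebesgue measure tends to zero. This set cannot simply be dropped (Section~\ref{sec:examples}). The LSS model of \cite{behr,vuk} falls under (ii) with $\Lambda=0$.

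The theorem rests on two propositions. The first excludes false discoveries and needs no genericity. In particular, if $J=0$, nothing is reported.

\begin{proposition}\label{prop:sound}
Assume Definition~\ref{def:model}, C1, C3, A1 and A3, with ordinary or tilted CART. With probability tending to one, uniformly over models, every itinerary that occurs in at least $\eta B$ trees has a live signed sequence, and each of its bins is centered within $a^{-1/3}$ of the corresponding threshold.
\end{proposition}

\begin{proposition}\label{prop:complete}
In each case of Theorem~\ref{thm:main}, the probability that all live sequences are stable tends to one, uniformly over models. In case (i), the probability is averaged over $\zeta$.
\end{proposition}

Both are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $h$, the functions $m_\zeta$ satisfy Definition~\ref{def:model} with common constants (Appendix~\ref{app:prelim}). Thus both propositions apply in all three cases. They show that stable and live sequences coincide and give the bound on $\hat\gamma_k$. The claim about $\sS_L$ follows from this bound once $\sS_G$ is identified.

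Every BSI is forced. Indeed, a maximal live sequence with no entry $(k,+1)$, $k\in S_j$, contains $S_j^-$, since otherwise a missing feature of $S_j$ could be appended. If $S_j=\{k\}$, every maximal live sequence contains the feature $k$, so $S_j^+$ is forced too.

Conversely, let $S^\pm$ be forced and put $N=\{l:(l,-1)\in S^\pm\}$. Choose $(k,b)\in S^\pm$, with $b=-1$ if $N\neq\emptyset$. Give the features in $N$ the sign $-1$ and all other features the sign $+1$. With these signs, build a live sequence that avoids $k$, until no feature other than $k$ can be appended. This sequence neither contains nor contradicts $S^\pm$, so it is not maximal. Hence $k$ can be appended, which means that some $S_j\ni k$ has no entry with sign $+1$. All other features of $S_j$ have already been used, so $S_j\setminus\{k\}\subset N$. If $b=-1$, then $S^\pm\supset S_j^-$. Otherwise $N=\emptyset$, so $S_j=\{k\}$ and $S^\pm\supset S_j^+$.

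Thus every forced set contains a BSI. By C2, no BSI contains another, so the minimal forced sets are exactly the BSIs.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Recovery without prediction}

Let $X$ be uniform and consider
\[
m_A(x)=\tfrac12+\tfrac18z_1(x)+c\cos\Big(2\pi\sum_{k\in A}x_k\Big),\qquad\emptyset\ne A\subset[p],
\]
with a small constant $c>0$. These $2^p-1$ functions have pairwise $L^2$ distance $c$, and the Kullback--Leibler divergences between single observations are bounded. By Fano's inequality \cite[Chapter~2]{tsybakov}, no estimator is uniformly $L^2$-consistent over this family when $n=o(p)$. Nevertheless, by Theorem~\ref{thm:main}(ii), an ordinary CART forest recovers the rule uniformly over $A$, for example when $p=n^2$ and $a=\lfloor n^{4/5}\rfloor$.

\subsection{Scale and hidden confounders}

If $G$ is an increasing bi-Lipschitz map of $[C_0,1-C_0]$ into $(0,1)$, then $G\circ m$ satisfies Definition~\ref{def:model} with the same rules. Next, suppose that any set of features outside $[s]$ is unobserved, and let $X'$ collect the remaining ones. The density of $X'$ still satisfies C1. The function $\E\{F(X,z)\mid X'=x'\}$ keeps the gaps $C_\beta$. It is $2\Lambda$-Lipschitz in each coordinate, since its derivative is
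\[
\E(\partial_kF\mid X')+\operatorname{Cov}(F,\partial_k\log\rho\mid X').
\]
So the theorem applies to the observed data with the same BSIs, even if the hidden features drive both $X'$ and $Y$.

\subsection{An exceptional background}

Let $p=1$, let $X$ be uniform, and let
\[
m(x)=\tfrac14\{1+x+\beta\1(x>\gamma)\},\qquad\gamma=\tfrac23+a^{-1/10},\qquad\beta=\frac1{18(1-\gamma)}.
\]
For $\theta<\gamma$, the derivative of the population CART criterion is a positive multiple of $(\theta-\frac23)(\theta-\frac56)$. For $\theta>\gamma$, it is negative. The criterion thus has a quadratic maximum at $2/3$, and Lemma~\ref{lem:vc} places the root cut at $2/3+O(a^{-1/5})$ with probability at least $1-1/a$. A later cut near $\gamma$ then has a child with only $O(a^{9/10})$ observations, so it is not recorded. The rule is missed because the optimum produced by the trend almost coincides with the threshold. The bump and the tilt serve only to exclude this coincidence.

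\section{Discussion}

The Boolean rules in an RF can be identified without assuming that they make up the regression function. Smooth effects and proxies may dominate the impurity decreases, but their cuts move from one subsample to the next. The cuts that stay in place reproduce the logic of the rules. They define a notion of signed interaction that survives changes of scale and the omission of smoothly acting variables.

The results are asymptotic, the constants in the proofs are poor, and we have not studied finite-sample performance. The method relies on genuine jumps and a smooth design density, so discrete features are not covered. We treat one threshold per feature. Subsampling enters through Lemma~\ref{lem:ustat}, and we do not know whether the theorem holds for the full-size bootstrap.

\appendix

\section{Preliminaries}\label{app:prelim}

All $O(\cdot)$ and $o(\cdot)$ terms are uniform over models with the given constants. Put
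\[
K=e^\Lambda,\qquad r=a^{-1/3}.
\]
We use the following consequence of C1 repeatedly. Given that $X_k$ lies in an interval of length $\ell$, and given any information about the other coordinates, the density of $X_k$ lies between $1/(K\ell)$ and $K/\ell$. In particular, a slab of width $v$ has probability at most $Kv$.

We have $|\psi|\le1$ and $|\psi'|\le4$, and $\log\rho(x_k\mid x_{-k})$ is $2\Lambda$-Lipschitz in each coordinate. Hence, for $h\le C_0/(2sK)$, the function $m_\zeta$ satisfies Definition~\ref{def:model} with $C_0/2$ in place of $C_0$ and with Lipschitz constant $\Lambda_F=\Lambda+sK(4+2\Lambda)$. This constant does not depend on $h$. In cases (ii) and (iii), put $\Lambda_F=\Lambda$.

For an itinerary $\iota$, let $Q(\iota)$ be the probability that it occurs in one tree grown on $a$ independent observations.

\begin{lemma}\label{lem:ustat}
With probability tending to one, every itinerary $\iota$ occurs in a fraction of the trees that is within $\eta/2$ of $Q(\iota)$.
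\end{lemma}

\begin{proof}
The conditional expectation of this fraction given the data is a $U$-statistic of order $a$ with kernel in $[0,1]$ and mean $Q(\iota)$. By Hoeffding's inequality for $U$-statistics \cite[Section~5]{hoeffding}, it deviates by more than $\eta/4$ with probability at most $2\exp(-\lfloor n/a\rfloor\eta^2/8)$. Given the data, the trees are independent, so a further deviation of $\eta/4$ has probability at most $2\exp(-B\eta^2/8)$. Both exponents are at least of order $a^{1/4-1/25}$. Only itineraries of length at most $D$ can occur, and the logarithm of their number is $O(D\log(p/w))=O(a^{1/6}\log a)$. A union bound completes the proof.
\end{proof}

From now on we study a single tree on $a$ independent observations. Let $P$ be their common law and $P_a$ their empirical measure.

\begin{lemma}\label{lem:vc}
There are $\kappa=o(w)$ and an event $\cE$ of probability at least $1-1/a$ on which
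\[
|P_a(A)-P(A)|\le\sqrt{\kappa P(A)}+\kappa
\]
for all $A=\{X\in R\}$ and $A=\{X\in R,Y=1\}$, where $R$ is an intersection of at most $D+2$ axis-parallel half-spaces.
\end{lemma}

\begin{proof}
These sets induce at most $M=2\{2p(2a+1)\}^{D+2}$ subsets of any $2a$ points. Put $\kappa=4\log(8aM)/a=O(a^{-5/6}\log a)$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem~5.1]{bbl} state that, with probability at least $1-1/a$, both $P-P_a\le\sqrt{\kappa P}$ and $P_a-P\le\sqrt{\kappa P_a}$ hold on the whole class. The second gives $\sqrt{P_a}\le\sqrt P+\sqrt\kappa$, and the claim follows.
\end{proof}

Since $r=o(\eta)$, for large $n$ every slab of width $4r$ contains fewer than $\eta a$ observations on $\cE$. This has the following consequence.
\begin{quote}
(R) On $\cE$, a split is not recorded if its cut is within $4r$ of $0$, of $1$, or of an earlier cut on the same feature along its path.
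\end{quote}

\section{The Population Case}\label{app:pop}

An \emph{$(L,\delta)$-profile} consists of a point $\pi_0\in(0,1)$ and a $1$-Lipschitz function $Z$ on $[0,1]$ with $Z(0)=Z(1)=0$. We require that $Z'$ is $L$-Lipschitz on each side of $\pi_0$ and that $|Z'(\pi_0+)-Z'(\pi_0-)|\ge\delta>0$. For $q\in[1/4,3/4]$, put
\[
\lambda=\min(\pi_0,1-\pi_0),\qquad W(\pi)=\pi^q(1-\pi)^{1-q},\qquad\Gamma=|Z|/W.
\]
The function $\Gamma$ is continuous and tends to zero at $0$ and $1$. For $0<t\le\lambda$,
\begin{equation}\label{eq:second}
|Z(\pi_0+t)-2Z(\pi_0)+Z(\pi_0-t)|\ge\delta t-Lt^2.
\end{equation}
Taking $t=\min\{\lambda,\delta/(2L)\}$ gives
\begin{equation}\label{eq:gain}
\max\Gamma\ge\max|Z|\ge\frac\delta8\min\Big(\lambda,\frac\delta{2L}\Big).
\end{equation}

The next lemma shows that a jump close to the edge of a cell has no smooth optimum nearby.

\begin{lemma}\label{lem:cusp}
Let $A\ge1$ and suppose $20(1+A)^2L\lambda\le\delta$. If $\pi$ maximizes $\Gamma$ and $|\pi-\pi_0|\le A\lambda$, then $\pi=\pi_0$, and both one-sided derivatives of $\Gamma$ at $\pi_0$ are nonzero.
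\end{lemma}

\begin{proof}
If the conclusion fails, a one-sided derivative of $\Gamma$ vanishes at $\pi$. By symmetry, assume $\pi_0=\lambda$ and $Z(\pi)>0$, and put $\Gamma^*=\Gamma(\pi)$. The nonnegative function $\Gamma^*W-Z$ vanishes at $\pi$ together with a one-sided derivative. Since $W$ is concave, a second-order expansion on that side gives $\Gamma^*|W''(\pi)|\le L$. Moreover,
\[
|W''(\pi)|=\frac{q(1-q)W(\pi)}{\pi^2(1-\pi)^2}\ge\frac3{16}\pi^{q-2},
\]
so $\Gamma^*\le\frac{16}3L\{(1+A)\lambda\}^{2-q}$. On $[0,2\lambda]$ we therefore have $|Z|\le\Gamma^*(2\lambda)^q\le\frac{16}3(1+A)^2L\lambda^2$. Now \eqref{eq:second} with $t=\lambda$ and $Z(0)=0$ yields $\delta\le17(1+A)^2L\lambda$, a contradiction.
\end{proof}

We apply this to cells. Fix $k\in[s]$ and write $\gamma=\gamma_k$. A box $R$ is \emph{$k$-active} if $\gamma$ is interior to its $k$th side and some $S_j\ni k$ has the following property: for each $l\in S_j\setminus\{k\}$, at least a fraction $C_\gamma$ of the $l$th side lies below $\gamma_l$. Let $\ell$ be the length of the $k$th side. The \emph{clearance} $d(R)$ is the distance from $\gamma$ to the nearer end of that side. Define
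\begin{gather*}
f(\theta)=\E(Y\mid X\in R,X_k=\theta),\qquad\pi(\theta)=P(X_k\le\theta\mid R),\qquad\pi_0=\pi(\gamma),\\
Z(\pi(\theta))=\operatorname{Cov}\{Y,\1(X_k\le\theta)\mid R\}.
\end{gather*}
Then $Z'(\pi(\theta))=f(\theta)-\E(Y\mid R)$, and $\Gamma$ is the population version of \eqref{eq:crit}.

Away from $\gamma$, the derivative of $f$ is the conditional mean of $\partial_km$ plus the conditional covariance of $m$ and $\partial_k\log\rho$. It is thus bounded by $\Lambda_1=\Lambda_F+\Lambda$. By C2, all jumps of $m$ across $x_k=\gamma$ have the same sign. Their size is at least $C_\beta$ wherever the other conditions of rule $j$ hold, which has conditional probability at least $(C_\gamma/K)^s$. Hence a $k$-active box gives an $(L,\delta)$-profile with
\begin{equation}\label{eq:constants}
\delta=C_\beta(C_\gamma/K)^s,\qquad L=\Lambda_1K\ell,\qquad\frac{d(R)}{K\ell}\le\lambda\le\frac{Kd(R)}\ell.
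\end{equation}
Put
\[
h_*=\frac{\delta}{20(1+K^2)^2K^2\Lambda_1}\in(0,\infty].
\]
If $d(R)\le h_*$, then Lemma~\ref{lem:cusp} applies with $A=K^2$. Its range $|\pi-\pi_0|\le A\lambda$ contains all cuts with $|\theta-\gamma|\le d(R)$.

We can now fix the constants of Theorem~\ref{thm:main}. Let $h_0=\min\{h_*,C_\gamma,C_0/(2sK)\}$. In case (i), $h\le h_0$ is the width in \eqref{eq:bump}. In case (iii), put $h=h_0$. In case (ii), choose $\Lambda_0$ so small that $h_*\ge1/2$, and put $h=1/2$. In all cases, $h\le h_*$.

Finally, let $\mu_l$ and $\mu_r$ be the means of $Y$ on the parts of $R$ to the left and right of $\gamma$. Direct differentiation gives
\begin{equation}\label{eq:deriv}
(Z/W)'(\pi_0\pm)=\frac{f(\gamma\pm)-q\mu_l-(1-q)\mu_r}{W(\pi_0)}.
\end{equation}
We call $(R,q)$ \emph{$\epsilon$-regular} if both numerators in \eqref{eq:deriv} have absolute value at least $\epsilon|\mu_l-\mu_r|$.

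\section{The Finite Sample Case}

\subsection{Cuts do not recur without a jump}

The following lemma combines rank invariance with Le Cam's method of comparing nearby distributions. It holds for any split criterion that depends only on the responses in the two children.

\begin{lemma}\label{lem:shift}
Fix a feature $k$, a bin $I$ with center $t$, and a box $\Omega$ in the coordinates other than $k$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $k\notin[s]$, or $|t-\gamma_k|\ge r$;
\item[(b)] the set of $x_{-k}\in\Omega$ for which $m(\cdot,x_{-k})$ has a jump has probability at most $2sKr$.
\end{enumerate}
Then the probability that the tree has a recorded split on $k$ with cut in $I$, at a node whose cell lies in $\{x_{-k}\in\Omega\}$, is $O(2^Da^{-1/20}+a^{-1/24})=o(\eta)$.
\end{lemma}

\begin{proof}
By (R), we may assume that $H=(t-r,t+r)\subset[0,1]$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For $0\le v\le u:=a^{-3/4}$, let
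\[
\phi_v(\theta)=\theta+v\chi((\theta-t)/r).
\]
For large $n$, this is an increasing bijection of $[0,1]$. It is the identity outside $H$ and translates $I$ by $v$. Let $\Phi_v$ replace $x_k$ by $\phi_v(x_k)$ when $x_{-k}\in\Omega$, and leave everything else unchanged.

\emph{Step 1: the shift is undetectable.} Let $g(x,y)=\rho(x)m(x)^y(1-m(x))^{1-y}$. By a change of variables, the squared Hellinger distance between $P$ and its image under $\Phi_v$ is
\[
\sum_y\int_{x_k\in H,\ x_{-k}\in\Omega}\Bigg(\sqrt{\frac{g(\Phi_vx,y)\,\phi_v'(x_k)}{g(x,y)}}-1\Bigg)^2g(x,y)\,dx.
\]
The domain has probability $O(r)$. The ratio is always bounded, and it equals $1+O(u/r)$ unless the move crosses a jump. A crossing is impossible in case (a) and has probability $O(ru)$ in case (b). The integral is therefore $O(u^2/r+ru)$. Squared Hellinger distance is subadditive over independent observations, and its square root bounds total variation. So the laws of the sample and the shifted sample differ in total variation by
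\[
O\big(\sqrt{au^2/r+aru}\big)=O(a^{-1/24}).
\]

\emph{Step 2: an equivariant tree.} Grow a second tree $\tilde T$ with the same sample and node randomization, but forbid cuts on $k$ in $H$ at nodes whose cell does not lie in $\{x_{-k}\in\Omega\}$. A node without a permitted split is a leaf.

At a node where the restriction applies, $\Phi_v$ changes neither the permitted cuts nor the partitions they induce. At any other node, it applies the same increasing map to the $k$th coordinate of all observations. By induction on depth, shifting the sample leaves every partition of the observations in $\tilde T$ unchanged and moves each cut on $k$ by $\phi_v$.

\emph{Step 3: comparison of bins.} For $0\le i<N=\lfloor u/w\rfloor$, let $Q_i$ be the probability that $\tilde T$ cuts $k$ in $I+iw$ within its first $D$ levels. Steps 1 and 2 with $v=iw$ give $Q_i\ge Q_0-O(a^{-1/24})$. The bins are disjoint and there are fewer than $2^D$ splits, so $\sum_iQ_i\le2^D$. Hence $Q_0\le2^D/N+O(a^{-1/24})$.

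Suppose that $\cE$ holds and the original tree has a split as in the statement. By (R), no ancestor cuts $k$ in $H$. All splits up to and including this one are then permitted in $\tilde T$, so $\tilde T$ makes them too. The required probability is thus at most $Q_0+1/a$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sound}}

\begin{proof}
By Lemma~\ref{lem:ustat}, it suffices to consider, for large $n$, an itinerary $\iota=(k_i,I_i,b_i)_{i\le\nu}$ with $Q(\iota)\ge\eta/2$. Lemma~\ref{lem:shift}(a), with $\Omega$ the full cube, shows that each $k_i$ lies in $[s]$ and that $I_i$ is centered within $r$ of $\gamma_{k_i}$. All cuts in $I_i$ are then within $2r$ of $\gamma_{k_i}$. The features are distinct, since otherwise (R) would give $Q(\iota)\le1/a$.

Suppose that liveness fails at position $i$. Let $N$ be the set of earlier features with sign $+1$, so that every $S_j\ni k_i$ meets $N$. Put
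\[
\Omega=\{x_l>\gamma_l-2r\text{ for all }l\in N\}.
\]
Whenever $\iota$ occurs, the cell of its $i$th split lies in $\{x_{-k_i}\in\Omega\}$. A jump in direction $k_i$ requires all other conditions of some rule $S_j\ni k_i$ to hold. Within $\Omega$, this forces $x_l\in(\gamma_l-2r,\gamma_l]$ for some $l\in N$, which has probability at most $2sKr$. Lemma~\ref{lem:shift}(b) now gives $Q(\iota)=o(\eta)$, a contradiction.
\end{proof}

\subsection{Cuts hit a jump or stay away from it}

\begin{lemma}\label{lem:lock}
Fix $\epsilon,\mu,d_0>0$. There is $d_1>0$ such that the following holds on $\cE$ for large $n$. Let $q\in[1/4,3/4]$, and let $R$ be a $k$-active cell of depth less than $D$ with $P(R)\ge\mu$ and $d(R)\ge d_0$. Let $\theta$ maximize \eqref{eq:crit} among the cuts of $R$ on $k$, and suppose $|\theta-\gamma_k|>w$.
\begin{enumerate}
\item[(a)] If $d(R)\le h$, then $|\theta-\gamma_k|>d(R)$.
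\item[(b)] If $(R,q)$ is $\epsilon$-regular, then $|\theta-\gamma_k|\ge d_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(Z,\pi,q)\mapsto|Z|/W(\pi)$ extends continuously to the compact set where $|Z|\le\pi(1-\pi)$ and $q\in[1/4,3/4]$. This set contains both the population and the empirical values. Lemma~\ref{lem:vc} therefore gives
\begin{equation}\label{eq:unif}
\sup_\theta|\hat\Gamma(\theta)-\Gamma(\pi(\theta))|=o(1)\qquad\text{whenever }P(R)\ge\mu.
\end{equation}

Suppose the lemma fails. Then there is a sequence of counterexamples with $n\to\infty$ and $|\theta-\gamma|>w$, of one of two types. In the first, $|\theta-\gamma|\le d(R)\le h$. In the second, $(R,q)$ is $\epsilon$-regular and $\theta-\gamma\to0$. By \eqref{eq:constants}, $\lambda$ is bounded below and $L$ is bounded above. By the Arzel\`a--Ascoli theorem, we may assume that $q$, $L$, $\pi_0$, $\pi(\theta)$ and $Z$ converge, together with $Z'$ on each side of $\pi_0$. The limit is again a profile. By \eqref{eq:unif}, the limit of $\pi(\theta)$ maximizes its criterion.

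For both types, this maximizer is $\pi_0$, and both one-sided derivatives there are nonzero. For the first type, this is Lemma~\ref{lem:cusp}. For the second, it follows from \eqref{eq:deriv} and regularity, because $\Gamma(\pi_0)>0$ keeps $|\mu_l-\mu_r|$ away from zero. So the left derivative is positive and the right derivative is negative. The derivatives are equicontinuous near $\pi_0$ on each side, and $\theta-\gamma\to0$. Hence, for some $c>0$ and all late terms of the sequence,
\begin{equation}\label{eq:cusp}
\Gamma(\pi_0)-\Gamma(\pi(\theta))\ge c|\theta-\gamma|.
\end{equation}

Write $R_\theta=R\cap\{x_k\le\theta\}$ and
\[
V(\theta)=\big(P(R_\theta),\,P(R_\theta,Y=1),\,P(R),\,P(R,Y=1)\big),
\]
and let $\hat V$ be the empirical version. Near $V(\gamma)$, the criterion is a function of $V$ with bounded first and second derivatives. On $\cE$ we have $\hat V(\gamma)-V(\gamma)=o(1)$. The part of $R$ between $\theta$ and $\gamma$ has probability $O(|\theta-\gamma|)$, and $\kappa=o(|\theta-\gamma|)$. So Lemma~\ref{lem:vc} also gives
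\[
\hat V(\theta)-\hat V(\gamma)=V(\theta)-V(\gamma)+o(|\theta-\gamma|).
\]
A Taylor expansion and \eqref{eq:cusp} yield $\hat\Gamma(\gamma)-\hat\Gamma(\theta)\ge(c-o(1))|\theta-\gamma|>0$. The partition induced by $\gamma$ is available to the tree, so this contradicts the choice of $\theta$.
\end{proof}

\subsection{A path that realizes a live sequence}

Fix a live sequence $(k_i,b_i)_{i\le\nu}$. We define a walk from the root in $\nu$ stages. At each node visited in stage $i$, draw $\Mt$ conditionally on $\Mt\cap[s]=\{k_i\}$, split the node as usual, and continue as follows.
\begin{enumerate}
\item[(W1)] If the split is on a feature outside $[s]$, go to the child with the larger sample mean.
\item[(W2)] If it is on $k_i$ and $|\theta-\gamma_{k_i}|>w$, go to the child whose $k_i$th side contains $\gamma_{k_i}$.
\item[(W3)] If it is on $k_i$ and $|\theta-\gamma_{k_i}|\le w$, go in direction $b_i$ and end the stage.
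\end{enumerate}
In case (i), we regard $\zeta$ as uniformly distributed on $[-1,1]^s$.

\begin{lemma}\label{lem:walk}
In each case of Theorem~\ref{thm:main} and for every $\xi>0$, there is a constant $N$ such that the following holds for large $n$ with probability at least $1-\xi$. The event $\cE$ occurs, the walk completes all stages within $N$ steps, and both children of every node that it splits have probability at least $1/N$.
\end{lemma}

\begin{proof}
We work on $\cE$ and use induction on the stages. Suppose that stage $i$ starts after at most $N'$ steps, in a cell of probability at least $1/N'$. Write $k=k_i$ and $\gamma=\gamma_k$.

The sides of the unused features in $[s]$ are still $[0,1]$. For an earlier feature $l$ with sign $-1$, the side has length at least $1/(KN')$, of which at most $w$ lies above $\gamma_l$. Since the sequence is live, the starting cell is $k$-active for large $n$, with clearance at least $C_\gamma$. All later cells of the stage are $k$-active too, because no other feature in $[s]$ is split. Their clearance is nonincreasing.

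\emph{Step 1: positive clearance forces progress.} We claim that for each $d_0>0$ there is a constant $N(d_0)$ with two properties. The stage visits at most $N(d_0)$ cells of clearance at least $d_0$, and these cells and their children have probability at least $1/N(d_0)$.

In such a cell, \eqref{eq:gain} and \eqref{eq:constants} give $\max\Gamma\ge2\tau$ for some $\tau=\tau(d_0)>0$. As long as the probability of the cell is bounded below, \eqref{eq:unif} shows that it is split and that the chosen split has $\hat\Gamma\ge\tau$. Since
\[
\hat\Gamma\le\min(\hat\pi,1-\hat\pi)^{1/4}\,|\bar y_l-\bar y_r|,
\]
each child receives a fraction at least $\tau^4$ of the observations. It therefore receives a fraction at least $\tau^4/2$ of the probability.

A step (W1) raises the sample mean by at least $\tau^5$, so at most $\tau^{-5}$ such steps occur in a row. A step (W2) multiplies the length of the $k$th side by at most $1-\tau^4/(2K)$, and this length is at least $2d_0$ in the cells under consideration. These two facts bound the number of steps by a constant. Over that many steps, the cell probabilities stay bounded below and the depth stays below $D$. This justifies the use of \eqref{eq:unif} inductively and proves the claim.

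\emph{Step 2: cells of clearance greater than $h$ are regular with high probability.} Call these cells \emph{early}. There are at most $N_1=N(h)$ of them. We show that the probability of an early cell that is not $\epsilon$-regular is $O(N_1\epsilon)$.

In case (ii), there are no early cells, since $h=1/2$.

In case (iii), $q$ is drawn independently of the cell. By \eqref{eq:deriv}, regularity can fail only if $q$ lies in one of two intervals of length $2\epsilon$. The probability is at most $2N_1\epsilon/\alpha$.

In case (i), we must account for the dependence of the cells on $\zeta$. Let $U=[\gamma-h,\gamma+h]$. Define a \emph{blind walk} with the same sample, candidate sets and rules, but with cuts on $k$ in $U$ forbidden. The two walks agree until the original one first cuts $k$ in $U$. So every early cell is among the first $N_1$ cells of stage $i$ of the blind walk.

The blind walk depends on the sample only through the coarsened observations in which every value $X_k\in U$ is replaced by one common symbol. The law of a coarsened observation does not depend on $\zeta_k$. Indeed, the $k$th bump in \eqref{eq:bump} vanishes outside $U$ and integrates to zero against $\rho(x_k\mid x_{-k})$. Therefore, given the other amplitudes, $\zeta_k$ is independent of the cells of the blind walk.

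Fix one of its cells in stage $i$. The $k$th side contains $U$. The means $\mu_l$ and $\mu_r$ do not depend on $\zeta_k$, because $\psi$ integrates to zero on each half-line. The limits $f(\gamma\pm)$ are affine in $\zeta_k$ with slope at least $h/K$. So regularity can fail only if $\zeta_k$ lies in one of two intervals of length $2K\epsilon/h$. The total probability is at most $2N_1K\epsilon/h$.

\emph{Step 3: the stage ends.} Choose $\epsilon$ so that the probability in Step 2 is below $\xi/(2s)$, and suppose that all early cells are $\epsilon$-regular. Take $d_1$ from Lemma~\ref{lem:lock} with $\mu=1/N_1$ and $d_0=h$. By part (b), a step (W2) from an early cell leaves clearance at least $\min(h,d_1)$.

Now put $d_2=\min(C_\gamma,h,d_1)$ and apply part (a) with $\mu=1/N(d_2)$ and $d_0=d_2$. It shows that once the clearance lies in $[d_2,h]$, a step (W2) does not reduce it. Steps (W1) never change it. So the clearance stays at least $d_2$ throughout the stage. By Step 1, the stage ends with (W3) within $N(d_2)$ steps.

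This completes the induction. The total failure probability is at most $\xi/2+1/a$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:complete}}

\begin{proof}
Fix a live sequence and $\xi\in(0,1/2)$, and take $N$ from Lemma~\ref{lem:walk}. In cases (ii) and (iii), the event of that lemma has probability at least $1/2$. In case (i), Markov's inequality shows that it has conditional probability at least $1/2$ given $\zeta$, except on a set of $\zeta$ of normalized measure at most $2\xi$. Fix $\zeta$ outside this set.

Follow (W1)--(W3) in a tree with unconditioned candidate sets. By A2, each candidate set meets the required condition with probability at least $C_m$, independently of the past. Hence the tree contains a successful walk with probability at least $C_m^N/2$. For large $n$ we have $N<D$ and $1/(2N)>\eta$, so all splits of this walk are recorded. Each cut of type (W3) lies in one of at most three bins. Some itinerary $\iota$ with the given signed sequence therefore satisfies
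\[
Q(\iota)\ge\frac{C_m^N}{2\cdot3^s}\ge2\eta
\]
for large $n$. By Lemma~\ref{lem:ustat}, the sequence is stable with probability tending to one. The number of live sequences is bounded and $\xi$ is arbitrary, which proves the proposition.
\end{proof}

\end{document}
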